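\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hw}{\hat w}
\newcommand{\hv}{\hat v}
\newcommand{\hR}{\hat R}

\title[Error exponent of the spiked SVM]{The error exponent of support vector
machines\\ in high-dimension, low-sample-size settings under a spiked model}
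\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the expected misclassification rate of the hard-margin support vector
machine (SVM) in high-dimension, low-sample-size (HDLSS) settings under a spiked
model. Nakayama (2026) showed that, for a fixed sample size $N$, this rate stays
away from zero as the dimension $d$ grows. We determine its exact exponent and
allow $N$ to grow. We first give a lower bound which holds for every $N$. We show
that its exponent is exact for sub-Gaussian populations, with possibly different
spikes, when $N$ is small compared with the $2/3$ power of an effective dimension.
For normal populations with a common spiked subspace, we obtain the exponent in
the whole HDLSS range and find a phase transition. In the basic example the rate
is $2^{-N(1+o(1))}$ up to $N\approx4.5\,d^{2/3}$, and it is
$\exp[-(3+o(1))\{d^2\log(N/d^{2/3})\}^{1/3}]$ for $d^{2/3}\ll N\ll d$. Neither
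exponent depends on the strength of the signal or of the spikes. Finally, we show
that the maximal data piling classifier has an exponent of strictly larger order.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
\label{sec:intro}

In high-dimension, low-sample-size (HDLSS) data, such as gene expression
profiles, the number $d$ of variables far exceeds the number $N$ of individuals.
Two classes of such data can almost always be separated by a hyperplane. The
hard-margin support vector machine (SVM), which chooses the separating hyperplane
with the widest margin, is therefore a standard classifier for them.

Let $\pi_1$ and $\pi_2$ be populations on $\R^d$ with means $\mu_i$ and covariance
matrices $\Sigma_i$. The training data are independent observations $x_{ij}$,
$j=1,\dots,n_i$, from $\pi_i$, and $N=n_1+n_2$. Given the training data, let
$e(i)$ be the probability that a new observation $x_0$ from $\pi_i$ is
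misclassified. The object of this paper is the expected misclassification rate
\[
\cE=E\{e(1)+e(2)\}.
\]
A classifier is called consistent if $\cE\to0$ as $d\to\infty$.

When no eigenvalue of $\Sigma_i$ is dominant, \citet{hall2005} showed that HDLSS
data lie near the vertices of a deterministic simplex. From this representation,
\citet{nakayama2017} derived conditions for the consistency of the SVM and a
correction of its bias. For growing $N$, \citet{chatterji2021}, \citet{cao2021},
\citet{wang2020} and \citet{hashimoto2025} gave bounds on the conditional error
of the maximum margin classifier which hold with high probability.
\citet{tsigler2025} gave such bounds for ridge regression and allowed spikes. When
$d$ and $N$ are proportional, \citet{montanari2019} and \citet{deng2019} obtained
the limit of the error.

\subsection{The inconsistency theorem and its limitation}

In a spiked model, finitely many eigenvalues of $\Sigma_i$ have the same order as
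the trace. \citet{nakayama2026} studied the SVM in this model when
$\|\mu_1-\mu_2\|^2$ is at most of that order and $N$ is fixed. He showed that the
data converge to a random finite-dimensional configuration (his Theorem~4.1).
Under a non-degeneracy condition, he concluded that
\begin{equation}
\liminf_{d\to\infty}\cE>0
\label{eq:incons}
\end{equation}
(his Corollary~6.2). He evaluated the limit in an example with $n_1=n_2=1$, and
observed in simulations that it falls quickly as $N$ increases. Other
classifiers can be consistent for fixed $N$, as shown by \citet{chang2021} and
\citet{kim2022}.

The statement~\eqref{eq:incons} does not say how large $\cE$ is, and it does not
apply when $N$ grows. The closest result for growing $N$ is due to
\citet{shamir2022}, who showed that the SVM asymptotically minimizes a squared
hinge loss in the low-dimensional coordinates. This identifies the limiting
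classifier but gives no rate. Distribution-free margin bounds, such as those of
\citet{hanneke2026}, decrease polynomially in $N$. Exponential upper bounds are
known for some regularized classifiers under low-noise conditions
\citep{koltchinskii2005}. We know of no earlier result which gives the exponent
of $\cE$ for the SVM under a spiked model. A description of typical training
samples cannot give it, because, as we shall see, $\cE$ is governed by
exponentially rare samples.

\subsection{Contributions of this paper}

We prove the following results. Except in (i), we suppose that the part of the
mean difference outside the spiked subspace has a squared length of the order of
the trace.

\begin{enumerate}[label=(\roman*)]
\item We replace~\eqref{eq:incons} by a lower bound of the form $e^{-NI(0)-o(N)}$,
with no restriction on $N$ (Theorem~\ref{thm:lower}). Here $I(0)$ is the exponent
of the probability that the spiked coordinates alone separate the two samples.

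\item We show that this exponent is exact for sub-Gaussian populations in the
HDLSS range when $N=o(d_*^{2/3})$ (Theorem~\ref{thm:first}). The effective
dimension $d_*$ is asymptotic to $d$ when the non-spiked part is isotropic. The
two classes may have different spikes and different sample sizes.

\item For normal populations with a common spiked subspace, we show that
\[
-\log\cE\sim\inf_{R\ge0}\Bigl\{NI(R)+3\bigl(d_*^2R^2/2\bigr)^{1/3}\Bigr\}
\]
throughout the HDLSS range, with an explicit function $I$
(Theorem~\ref{thm:main}). This is our main theorem. It shows that the scale
$d_*^{2/3}$ in (ii) cannot be improved. Beyond this scale, further observations
increase the exponent only through a logarithm.

\item We evaluate the formula in the example of \citet{nakayama2026}
(Corollary~\ref{cor:example}). We also show that adding signal in a spiked
direction can make the SVM exponentially worse.

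\item We show that the error of the maximal data piling classifier decreases
faster than every exponential in $N$ (Proposition~\ref{prop:mdp}). Thus the rates
above are caused by the SVM and not by the classification problem.
\end{enumerate}

Section~\ref{sec:notation} fixes the setting. Sections~\ref{sec:inner}
and~\ref{sec:overlap} contain lemmas on the non-spiked and the spiked parts of the
data. Section~\ref{sec:first} proves (i) and (ii), and Section~\ref{sec:main}
proves (iii). Sections~\ref{sec:example} and~\ref{sec:mdp} treat (iv) and (v), and
Section~\ref{sec:conclude} lists open problems. The standard inequalities which we
quote are stated in Appendix~\ref{app}.

\section{Notation and assumptions}
\label{sec:notation}

\subsection{Notation}

A common translation and scaling of the observations does not change the decisions
of the SVM. We therefore normalize so that $\mu_1+\mu_2=0$ and
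$\tr(\Sigma_1)+\tr(\Sigma_2)=2$. Put $\mu=\mu_1-\mu_2$, $y_1=1$ and $y_2=-1$. We
write $p=(i,j)$ for the index of an observation and $\cI_i$ for the indices of
class $i$. For $p\in\cI_i$, a quantity attached to the class may carry either
subscript, as in $y_p=y_i$.

Let $U$ be a non-random $d\times m$ matrix with orthonormal columns, which span
the spiked subspace. Put
\[
P_*=I_d-UU^T,\quad \Sigma_{i*}=P_*\Sigma_iP_*,\quad
\lambda_*=\max_i\|\Sigma_{i*}\|,\quad \mu_*=P_*\mu,
\]
where $\|\cdot\|$ is the operator norm for matrices. Each observation, including
$x_0$, is decomposed as
\[
x_p=y_p\mu_*/2+Uu_p+\xi_p,\qquad u_p=U^Tx_p,\quad \xi_p=P_*(x_p-\mu_i).
\]
We call $u_p$ the spiked coordinates and $\xi_p$ the noise. A bar denotes an
average over a class. We define the effective dimension by
\begin{equation}
d_*=\min_{i=1,2}\frac{\tr(\Sigma_{i*})\|\mu_*\|^2}{\varsigma_i^2},
\qquad \varsigma_i^2=\mu_*^T\Sigma_{i*}\mu_*,
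\label{eq:dstar}
\end{equation}
where the ratio is $\infty$ if $\varsigma_i=0$. If each $\Sigma_{i*}$ is a multiple
of $P_*$ and $\mu_*\neq0$, then $d_*=d-m$.

All limits are taken as $d\to\infty$. The letters $c$ and $C$ without subscripts
denote positive constants which do not depend on $d$ and may change from line to
line. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

\subsection{Assumptions}

The spiked model is the following condition.

\begin{enumerate}[label=(S),leftmargin=*]
\item The integer $m\ge1$ is fixed, $\lambda_*\to0$, $\tr(\Sigma_{i*})\to c_i>0$
and $U^T\Sigma_iU\to C_i$ with $C_1+C_2\succ O$. Moreover, $U^T\mu\to a\in\R^m$ and
$\|\mu_*\|^2\to\delta\in[0,\infty)$.
\end{enumerate}
For $v\in\R^m$, put $\sigma_i(v)=(v^TC_iv)^{1/2}$ and
$\sigma(v)=\max_i\sigma_i(v)$. Under (S), $\sigma$ is a norm. Each result uses some
of the conditions below.

\begin{enumerate}[label=(B\arabic*),leftmargin=*]
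\item The vector $u_{i1}$ converges in distribution to a random vector
$\tilde u_i$. Whenever $\sigma_i(v)>0$, the distribution of $v^T\tilde u_i$ has no
atoms and has support $\R$.
\item For a constant $M$, we have $E\exp(\|u_{ij}\|^2/M^2)\le2$. Moreover,
$\xi_{ij}=\Gamma_iz_{ij}$, where $\Gamma_i$ is non-random and $z_{ij}$ has
independent components with mean $0$, variance $1$ and $E\exp(z_{ijk}^2/M^2)\le2$.
\item We have $\delta>0$, $N\to\infty$, $n_i/N\to\nu_i\in(0,1)$ and
$N\lambda_*\to0$.
\end{enumerate}
\begin{enumerate}[label=(G),leftmargin=*]
\item Both populations are normal, with $\Sigma_i\succ O$, $U^T\Sigma_iP_*=O$ and
$C_i\succ O$.
\end{enumerate}

The model of \citet{nakayama2026} satisfies (S), after passing to a subsequence if
necessary. Take for $U$ the eigenvectors of $\Sigma_1+\Sigma_2$ whose normalized
eigenvalues have positive limits. Then $\tilde u_i$ is an affine image of his
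limiting spiked scores, and (B1) holds when these scores have positive densities.
Note that our $\delta$ measures only the part of $\mu$ orthogonal to the spikes.

The requirement $N\lambda_*\to0$ is what we mean by the HDLSS range. For isotropic
noise it says that $N/d\to0$. Under (S) and (B3), \eqref{eq:dstar} gives
\begin{equation}
\varsigma_i^2=O(1/d_*),\qquad 1/d_*=O(\lambda_*)=o(1/N).
\label{eq:orders}
\end{equation}
Under (S), the condition (G) implies (B1) and (B2), and it makes $u_p$ and $\xi_p$
independent. It allows $C_1\neq C_2$ and $\Sigma_{1*}\ne\Sigma_{2*}$.

\section{The SVM and the inner products of the noise}
\label{sec:inner}

\subsection{The optimality conditions}

We use the description of the SVM by convex hulls \citep{bennett2000}. Let $\hw$
be the shortest vector of the form
\begin{equation}
\hw=\sum_p\alpha_py_px_p,\qquad \alpha_p\ge0,\qquad
\sum_{p\in\cI_i}\alpha_p=1\quad(i=1,2),
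\label{eq:hull}
\end{equation}
and put $\tau_i=\min_{p\in\cI_i}y_p\hw^Tx_p$. By optimality, the minimum is
attained at every $p$ with $\alpha_p>0$, so that $\tau_1+\tau_2=\|\hw\|^2$. Up to a
positive factor, the discriminant function of the SVM is
$f(x)=\hw^Tx-(\tau_1-\tau_2)/2$. Thus
\begin{equation}
y_if(x)=y_i\hw^Tx-\tau_i+\tfrac12\|\hw\|^2
=y_i\hw^Tx+\tau_{3-i}-\tfrac12\|\hw\|^2 .
\label{eq:f}
\end{equation}
We count $y_if(x_0)\le0$ as an error, which also covers non-separable samples. The
vector $\hw$ maximizes
\begin{equation}
F(w)=\sum_{i=1}^2\min_{p\in\cI_i}y_pw^Tx_p-\tfrac12\|w\|^2,
\label{eq:primal}
\end{equation}
because $F(w)\le w^T\hw-\|w\|^2/2\le\|\hw\|^2/2=F(\hw)$.

Define
\[
\hv=U^T\hw,\quad s=\sigma(\hv),\quad \ell_p=y_p\mu_*^T\xi_p,\quad
K=(y_py_q\xi_p^T\xi_q)_{p,q},\quad t_i=\tau_i-\hw^T\mu_*/2 .
\]
The number $s$ measures how much of the spiked variation enters the discriminant
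function. Since $\hw=\mu_*+U\hv+\sum_p\alpha_py_p\xi_p$, the properties of $\tau_i$
become
\begin{align}
y_p\hv^Tu_p+(\ell+K\alpha)_p&\ge t_i\qquad(p\in\cI_i),\label{eq:kkt}\\
t_1+t_2&=\|\hv\|^2+\ell^T\alpha+\alpha^TK\alpha.\label{eq:sum}
\end{align}

\subsection{Concentration of the inner products}

Let $D=\diag(c_p)$ be the $N\times N$ matrix with diagonal entries $c_1$ on $\cI_1$
and $c_2$ on $\cI_2$. For $\eps\in(0,1/2)$ and $L>0$, consider the event
\[
\cG=\cG(\eps,L)=\bigl\{\|K-D\|\le\eps\min(c_1,c_2),\ \|\ell\|\le\eps,\
\max_i\|\bar u_i\|\le L\bigr\}.
\]

\begin{lemma}
\label{lem:good}
Assume \textup{(S)}, \textup{(B2)} and \textup{(B3)}. For every $A>0$ there is an
$L$ such that, for every $\eps$ and all large $d$,
\[
P(\cG^c)\le\exp(-c\eps^2/\lambda_*)+e^{-AN}.
\]
Moreover, there is an $L'$ such that $P(\|\ell\|^2>L'N/d_*)\le e^{-AN}$ for all
large $d$.
\end{lemma}

\begin{proof}
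For a unit vector $\beta\in\R^N$, write $\sum_p\beta_py_p\xi_p=Bz$, where $z$
collects all the $z_p$. Then $BB^T=\sum_p\beta_p^2\Sigma_{p*}$. Hence
$\|B\|^2\le\lambda_*$ and $\|B\|_F^2=\beta^TD\beta+o(1)$, uniformly in $\beta$.
By~\eqref{eq:hw} and~\eqref{eq:net}, the first condition in $\cG$ fails with
probability at most $2\cdot9^N\exp(-c\eps^2/\lambda_*)$. The factor $2\cdot9^N$ is
absorbed because $N\lambda_*\to0$.

The $\ell_p$ are independent and sub-Gaussian with parameter at most
$C\varsigma_p$. By~\eqref{eq:orders} and Markov's inequality,
$P(\|\ell\|^2>t)\le2^N\exp(-c\,d_*t)$. Taking $t=\eps^2$ and $t=L'N/d_*$ gives both
claims about $\ell$. Finally,
\[
P(\|\bar u_i\|>L)\le P\Bigl(\sum_{p\in\cI_i}\|u_p\|^2>n_iL^2\Bigr)
\le(2e^{-L^2/M^2})^{n_i}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:det}
Assume \textup{(S)}, \textup{(B2)} and \textup{(B3)}, and fix $L$. There are
constants $c$ and $C$, not depending on $\eps$, such that on $\cG(\eps,L)$ and for
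all large $d$,
\begin{gather}
\|\ell+K\alpha\|^2\le C(s+\eps),\label{eq:resid}\\
e(i)\le P_0\bigl\{y_i\hv^Tu_0\le-\delta/2+C(s+\eps)\bigr\}
+2\exp(-c\eps^2/\lambda_*).\label{eq:test}
\end{gather}
Here $P_0$ is the probability over $x_0\in\pi_i$ with the training data held fixed.
\end{lemma}

\begin{proof}
Averaging~\eqref{eq:kkt} over $\cI_i$ gives
$t_i\le L\|\hv\|+C(1+\|\alpha\|)/\sqrt N$. Once $N^{-1/2}\le\eps$, it follows
from~\eqref{eq:sum} that
\[
\|\hv\|^2+c\|\alpha\|^2\le2L\|\hv\|+C\eps(1+\|\alpha\|).
\]
Since $2L\|\hv\|-\|\hv\|^2\le L^2$, we first get $\|\alpha\|\le C$ and then
$\|\alpha\|^2\le C(s+\eps)$. This proves~\eqref{eq:resid}.

Next, $\|P_*\hw\|^2=\|\mu_*\|^2+2\ell^T\alpha+\alpha^TK\alpha$ lies between
$\delta-C\eps$ and $C$. Also $\|\bar\xi_i\|^2\le\|K\|/n_i\le C\eps^2$. We insert
$\tau_i\le y_i\hw^T\bar x_i$ in the first form of~\eqref{eq:f} and obtain
\[
y_if(x_0)\ge y_i\hw^T(x_0-\bar x_i)+\tfrac12\|\hw\|^2
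\ge\delta/2-C(s+\eps)+y_i\hv^Tu_0+y_i\hw^T\xi_0 .
\]
Under $P_0$, the variable $\hw^T\xi_0$ is sub-Gaussian with squared parameter at
most $C\lambda_*$. Thus $P_0(|\hw^T\xi_0|>\eps)\le2\exp(-c\eps^2/\lambda_*)$, and
\eqref{eq:test} follows.
\end{proof}

\begin{remark}
\label{rem:nospike}
Without spikes we have $s=0$, and the two lemmas give $\cE\le\exp(-c/\lambda_*)$.
For isotropic noise this is $e^{-cd}$. With spikes, \eqref{eq:test} reduces the
problem to the upper tail of $s$.
\end{remark}

\section{The overlap of the spiked coordinates}
\label{sec:overlap}

For $R\ge0$, call $(v,b_1,b_2)\in\R^m\times\R^2$ an \emph{$R$-cut} if $\sigma(v)=1$
and $b_1+b_2=-2R$. It assigns the half-space $\{u:y_iv^Tu\ge b_i\}$ to class $i$.
In the coordinate $v^Tu$, the two half-spaces overlap in an interval of length
$2R$. We define
\begin{equation}
I(R)=\inf_{R\text{-cuts}}
\Bigl\{-\sum_{i=1}^2\nu_i\log P(y_iv^T\tilde u_i\ge b_i)\Bigr\}.
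\label{eq:I}
\end{equation}
For the training data, let $\hR(k)$ be the infimum of those $R\ge0$ for which some
$R$-cut satisfies $y_pv^Tu_p\ge b_p$ with at most $k$ exceptions. It depends on the
spiked coordinates only.

\begin{lemma}
\label{lem:I}
Assume \textup{(S)} and \textup{(B1)}. The infimum in~\eqref{eq:I} is attained and
$0<I(R)<\infty$. The function $I$ is non-increasing and right-continuous.
\end{lemma}

\begin{proof}
The function $\prod_iP(y_iv^T\tilde u_i\ge b_i)^{\nu_i}$ is upper semicontinuous in
$(v,b_1,b_2)$. It tends to zero as $\max(b_1,b_2)\to\infty$, uniformly in
$\sigma(v)=1$. Hence it has a maximum over the $R$-cuts. For every such $v$, one
class has $\sigma_i(v)=1$, and by (B1) its factor lies in $(0,1)$ for all $b_i$.
Choosing $b_{3-i}$ low enough makes the other factor positive. Thus the maximum
lies in $(0,1)$.

Lowering $b_1$ shows that $I$ is non-increasing. If $R_n\downarrow R$, the optimal
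$R_n$-cuts stay bounded, and any limit point of them is an $R$-cut. Upper
semicontinuity then gives $I(R)\le\lim_nI(R_n)$.
\end{proof}

\begin{lemma}
\label{lem:count}
Assume \textup{(S)}, \textup{(B1)} and \textup{(B3)}. For all $R>0$ and $\eta>0$
there is a $\kappa>0$ such that, for all large $d$,
\[
P\{\hR(\kappa N)<R\}\le\exp[-N\{I(R)-\eta\}].
\]
\end{lemma}

\begin{proof}
Call a pair of closed sets $(F_1,F_2)$ in $\R^m$ small if
$\prod_iP(\tilde u_i\in F_i)^{\nu_i}<e^{-I(R)+\eta/2}$. We first find finitely many
small pairs such that the half-spaces of every $R$-cut are contained in one of
them.

For a large $B$, the cuts with $b_i\ge B$ are covered by the small pair
$F_i=\{u:\max_{\sigma(v)=1}v^Tu\ge B\}$, $F_{3-i}=\R^m$. The cuts with
$\max(b_1,b_2)\le B$ form a compact set. For one such cut, let $F_i$ be the union
of the half-spaces of class $i$ over a compact neighbourhood of the cut. This set
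is closed, and it decreases to the half-space of the cut as the neighbourhood
shrinks. Hence the pair is small for some neighbourhood, and finitely many of
these neighbourhoods suffice.

For each small pair, choose $q_i>P(\tilde u_i\in F_i)$ with
$q_1^{\nu_1}q_2^{\nu_2}<e^{-I(R)+\eta/2}$. By the Portmanteau theorem,
$P(u_p\in F_p)\le q_p$ for large $d$. The probability that $u_p\in F_p$ with at
most $\kappa N$ exceptions is therefore at most
\[
\sum_{j\le\kappa N}\binom Nj\,\min(q_1,q_2,1)^{-\kappa N}\,q_1^{n_1}q_2^{n_2}.
\]
Summing over the pairs and taking $\kappa$ small gives the result.
\end{proof}

\section{The size of the inconsistency}
\label{sec:first}

\subsection{A lower bound for every sample size}

If the spiked coordinates happen to separate the two samples, the SVM gives them a
weight which does not vanish. This yields the following bound.

\begin{theorem}
\label{thm:lower}
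Assume \textup{(S)} and \textup{(B1)}. Let $(v,b_1,b_2)$ be a $0$-cut and let
$0<q_i<P(y_iv^T\tilde u_i\ge b_i)$. There are $c>0$ and $d_0$ such that
\[
\cE\ge c\,q_1^{n_1}q_2^{n_2}\qquad\text{for all }d\ge d_0\text{ and all }n_1,n_2\ge1 .
\]
In particular, if $N\to\infty$ and $n_i/N\to\nu_i\in(0,1)$, then
$\liminf N^{-1}\log\cE\ge-I(0)$.
\end{theorem}

\begin{proof}
By symmetry we may suppose that $\sigma_1(v)=1$. Then $v^T\tilde u_1$ has no atoms,
so there is a $\gamma>0$ with $P(v^T\tilde u_1>b_1+2\gamma)>q_1$ and
$P(-v^T\tilde u_2>b_2-\gamma)>q_2$. Since $E\|x_p\|^2$ is bounded, there is a $B$
such that, for large $d$,
\[
P(v^Tu_{1j}>b_1+2\gamma,\ \|x_{1j}\|\le B)\ge q_1,\qquad
P(-v^Tu_{2j}>b_2-\gamma,\ \|x_{2j}\|\le B)\ge q_2 .
\]
All $N$ of these events occur with probability at least $q_1^{n_1}q_2^{n_2}$.

Suppose that they do. Then~\eqref{eq:hull} gives $\|\hw\|\le2B$,
$|\tau_i|\le2B^2$ and $v^T\hv\ge\gamma$. Thus $\hv$ lies in a fixed compact set $V$
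which does not contain $0$, and
\[
y_if(x_0)\le C+y_i\hv^Tu_0+y_i\hw^T\xi_0 .
\]
By Chebyshev's inequality, $P_0(|\hw^T\xi_0|>1)\le4B^2\lambda_*\to0$. It remains to
show that $\sum_iP(y_iv'^Tu_{i1}<-C-1)$ is bounded away from zero, uniformly in
$v'\in V$ and large $d$. If it were not, it would tend to zero along a sequence
$v'_d\to v'\in V$. The Portmanteau theorem would then give
$P(y_iv'^T\tilde u_i<-C-1)=0$ for both $i$, which contradicts (B1). None of the
constants depends on $n_1$ or $n_2$.

The last assertion follows by taking an optimal $0$-cut and letting $q_i$ increase
to its upper limit.
\end{proof}

For fixed $N$, Theorem~\ref{thm:lower} gives~\eqref{eq:incons}. It needs no fourth
moments and no hypothesis on the limiting discriminant function.

\subsection{The matching upper bound}

The next lemma shows that the SVM can have an appreciable error only if the
overlap is small or $t_1+t_2$ is negative.

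\begin{lemma}
\label{lem:reduce}
Assume \textup{(S)}, \textup{(B2)} and \textup{(B3)}. Let $\Lambda\to\infty$ with
$\Lambda=O(N)$. There is an $L$ with the following property. For every small
$\eta>0$, every $\kappa>0$ and every sufficiently small $\eps>0$, the event
$\cH=\cG(\eps,L)\cap\{s\ge\eta/\sqrt\Lambda\}$ satisfies, for all large $d$,
\begin{gather}
\cE\le E\bigl[\{e(1)+e(2)\}1_{\cH}\bigr]+e^{-2\Lambda},\label{eq:red1}\\
\hR(\kappa\Lambda)\le\eta+\frac{(t_1+t_2)_-}{2s}\quad\text{on }\cH.\label{eq:red2}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:good}, we can fix $L$ so that $P(\cG^c)\le e^{-3\Lambda}$ for
large $d$. On $\cG\setminus\cH$, \eqref{eq:test} and (B2) give
\[
e(i)\le P_0(\|u_0\|\ge c\sqrt\Lambda/\eta)+e^{-3\Lambda}
\le2e^{-c\Lambda/\eta^2}+e^{-3\Lambda}.
\]
This proves~\eqref{eq:red1} for small $\eta$.

By~\eqref{eq:kkt}, an index with $y_p\hv^Tu_p<t_p-\eta s$ has
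$(\ell+K\alpha)_p>\eta s$. By~\eqref{eq:resid}, the number of such indices on $\cH$
is at most
\[
\frac{C(s+\eps)}{\eta^2s^2}\le\frac{C\sqrt\Lambda}{\eta^3}
+\frac{C\eps\Lambda}{\eta^4}\le\kappa\Lambda
\]
for small $\eps$ and large $d$. Take $v=\hv/s$ and $b_i=t_i/s-\eta$, and lower
$b_1$ if $b_1+b_2>0$. This cut proves~\eqref{eq:red2}.
\end{proof}

\begin{theorem}
\label{thm:first}
Assume \textup{(S)} and \textup{(B1)} to \textup{(B3)}. If $N/d_*^{2/3}\to0$, then
\[
N^{-1}\log\cE\longrightarrow-I(0).
\]
\end{theorem}

\begin{proof}
In view of Theorem~\ref{thm:lower}, we need only the upper bound. Fix a small
$\eta$, and take $\kappa$ from Lemma~\ref{lem:count} with $R=2\eta$. Apply
Lemma~\ref{lem:reduce} with $\Lambda=NI(0)$ and with $\kappa/I(0)$ in place of
$\kappa$. On $\cG$, \eqref{eq:sum} gives
\[
t_1+t_2\ge-\|\ell\|\|\alpha\|+c\|\alpha\|^2\ge-C\|\ell\|^2 .
\]
By Lemma~\ref{lem:good}, $\|\ell\|^2\le L'N/d_*$ outside an event of probability at
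most $e^{-2\Lambda}$. On the rest of $\cH$ we have
$(t_1+t_2)_-/s\le CN^{3/2}/(\eta d_*)\to0$, so that $\hR(\kappa N)<2\eta$. Hence
\[
\cE\le2\exp[-N\{I(2\eta)-\eta\}]+3e^{-2\Lambda}.
\]
Let $\eta\downarrow0$ and use the right-continuity of $I$.
\end{proof}

\begin{corollary}
\label{cor:fixed}
Assume \textup{(S)} with $\delta>0$, \textup{(B1)} and \textup{(B2)}. For fixed
sample sizes, let $\cE_N^-$ and $\cE_N^+$ be the lower and upper limits of $\cE$ as
$d\to\infty$. Then $\cE_N^\pm=e^{-NI(0)+o(N)}$ as $N\to\infty$ with
$n_i/N\to\nu_i\in(0,1)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound for $\cE_N^-$. For the upper bound,
choose an increasing sequence of dimensions $d_N$ at which $\cE\ge\cE_N^+/2$ and
$\lambda_*\le N^{-2}$. Theorem~\ref{thm:first} applies along this sequence.
\end{proof}

\section{The exponent in the whole HDLSS range}
\label{sec:main}

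\subsection{The main theorem}

For larger $N$, the SVM has a more probable way to fail. A few observations may
have noise which points towards the other class. They then determine the margin,
and the other observations acquire slack. If these few observations are favourably
placed in the spiked coordinates, the SVM tilts towards the spikes until the slack
is used up.

Suppose that the spiked coordinates have overlap $R$. We shall see that the
outliers needed for a tilt $s$ cost $4d_*Rs/\delta$ in the exponent, and that an
error on $x_0$ then costs $\delta^2/(8s^2)$. By the inequality of arithmetic and
geometric means,
\begin{equation}
\inf_{s>0}\Bigl(\frac{4d_*Rs}{\delta}+\frac{\delta^2}{8s^2}\Bigr)
=3\Bigl(\frac{d_*^2R^2}{2}\Bigr)^{1/3}=:J(R).
\label{eq:J}
\end{equation}
For $R>0$ the infimum is attained at $s=\delta(16d_*R)^{-1/3}$, where the two terms
equal $2J(R)/3$ and $J(R)/3$.

\begin{theorem}
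\label{thm:main}
Assume \textup{(S)}, \textup{(G)} and \textup{(B3)}. Then
\[
-\log\cE\sim\Lambda:=\inf_{R\ge0}\{NI(R)+J(R)\}.
\]
In particular, the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $d_*^{2/3}/N\to\infty$, then $-\log\cE\sim NI(0)$.
\item If $d_*^{2/3}/N\to r\in(0,\infty)$, then
$-\log\cE\sim N\inf_{R\ge0}\{I(R)+3r(R^2/2)^{1/3}\}$.
\item If $d_*^{2/3}/N\to0$, then
\[
-\log\cE\sim3\bigl\{\varrho^2d_*^2\log(N/d_*^{2/3})\bigr\}^{1/3},
\qquad
\varrho=\min_{\sigma(v)=1}\frac{\sigma_1(v)+\sigma_2(v)}2 .
\]
\end{enumerate}
\end{theorem}

By passing to subsequences, it suffices to prove the theorem in the cases (a), (b)
and (c). In case (c) we put $T=\{2\log(N/d_*^{2/3})\}^{1/2}$, so that $T\to\infty$
and the stated rate equals $J(\varrho T)$.

\begin{lemma}
\label{lem:Lambda}
In each of the three cases, $\Lambda$ is asymptotic to the stated rate. Moreover,
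$\Lambda\to\infty$ and $\Lambda\le NI(0)$.
\end{lemma}

\begin{proof}
In case (a), $J(\eta)/N\to\infty$ for every $\eta>0$, and the claim follows from
the right-continuity of $I$. Case (b) is immediate, and its infimum is positive
because $I(1)>0$.

For case (c), note that
\[
P(y_iv^T\tilde u_i\ge b_i)=\Phi\{(v^Ta/2-b_i)/\sigma_i(v)\},
\]
where $\Phi$ is the standard normal distribution function. Every $R$-cut satisfies
\[
\min_i\frac{-b_i}{\sigma_i(v)}\le\frac{2R}{\sigma_1(v)+\sigma_2(v)}\le\frac R\varrho .
\]
Both ratios $-b_i/\sigma_i(v)$ equal $R/\varrho$ for the cut in which
\begin{equation}
v\text{ attains }\varrho\quad\text{and}\quad b_i=-\sigma_i(v)R/\varrho .
\label{eq:cutc}
\end{equation}
Hence $I(R)=\exp\{-(1+o(1))R^2/(2\varrho^2)\}$ as $R\to\infty$. Recall that
$N=d_*^{2/3}e^{T^2/2}$, and fix $\eta\in(0,1)$. For $R=(1+\eta)\varrho T$ we get
$NI(R)=o(d_*^{2/3})$. For $R\le(1-\eta)\varrho T$ and large $d$ we get
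$NI(R)\ge d_*^{2/3}e^{\eta T^2/2}\ge J(\varrho T)$. Thus $\Lambda\sim J(\varrho T)$.
The bound $\Lambda\le NI(0)$ comes from $R=0$.
\end{proof}

Case (a) of the theorem now follows from Theorem~\ref{thm:first}. In the rest of
this section we treat (b) and (c).

\subsection{The upper bound on the misclassification rate}

\begin{proof}[Proof that $\cE\le e^{-(1-o(1))\Lambda}$]
We apply Lemma~\ref{lem:reduce} and write $\hR=\hR(\kappa\Lambda)$. We fix $\eta$
first, then $\kappa\le1$, and then $\eps$. The constants $c$ and $C$ do not depend
on these three numbers.

\textit{Step~1: the new observation.} Under $P_0$, the variable $\hv^Tu_0$ is
normal with mean $O(s)$ and variance at most $(1+o(1))s^2$. We claim that, on $\cH$,
\begin{equation}
e(1)+e(2)\le2e^{\delta^2/(8\eps^2)}
\exp\Bigl\{-(1-C\eps)\frac{\delta^2}{8s^2}\Bigr\}+e^{-2\Lambda}.
\label{eq:up1}
\end{equation}
For $s\le\eps$ this follows from~\eqref{eq:test} and the normal tail bound. For
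$s>\eps$ the right-hand side is at least $2$.

\textit{Step~2: the outliers.} Put $h=\eta^2/\sqrt\Lambda$ and
\[
\ell_p'=(-\ell_p-h)_+,\qquad Y=\sum_p\frac{(\ell_p')^2}{2\varsigma_p^2}.
\]
For a standard normal $g$ with density $\phi$ and for $H>0$,
\[
E\exp\{(g-H)_+^2/2\}=\Phi(H)+\phi(H)/H\le1+H^{-2}.
\]
We use this with $H=h/\varsigma_p$. By~\eqref{eq:orders},
\begin{equation}
\log Ee^Y\le\frac{N\max_i\varsigma_i^2}{h^2}\le\frac{CN\Lambda}{\eta^4d_*}=o(\Lambda).
\label{eq:up2}
\end{equation}

\textit{Step~3: the relation between tilt, overlap and outliers.} Since
$\alpha\ge0$ and $\sum_p\alpha_p=2$, we have $\ell^T\alpha\ge-2h-\ell'^T\alpha$. On
$\cG$ we have $K\succeq(1-\eps)D$. Completing the square in~\eqref{eq:sum} gives
\[
t_1+t_2\ge-2h-\sum_p\frac{(\ell_p')^2}{4(1-\eps)c_p}
\ge-2h-(1+C\eps)\frac{\delta Y}{2d_*},
\]
where we used $\varsigma_p^2/c_p\le(1+o(1))\delta/d_*$. On $\cH$ we have
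$h\le\eta s$, so that~\eqref{eq:red2} yields
\[
Y\ge(1-C\eps)\frac{4d_*s}{\delta}(\hR-2\eta)_+ .
\]
By~\eqref{eq:J}, it follows that
$\delta^2/(8s^2)\ge(1-C\eps)J((\hR-2\eta)_+)-Y$. We insert this in~\eqref{eq:up1}.
The variable $Y$ depends only on the noise and $\hR$ only on the spiked
coordinates, so they are independent. From~\eqref{eq:red1} and~\eqref{eq:up2} we
obtain
\begin{equation}
\cE\le e^{o(\Lambda)}\,E\exp\bigl\{-(1-C\eps)J((\hR-2\eta)_+)\bigr\}+2e^{-2\Lambda}.
\label{eq:up3}
\end{equation}

\textit{Step~4: case (b).} Here $\Lambda$, $N$ and $d_*^{2/3}$ have the same order.
Choose a constant $R_0$ with $J(R_0-1)\ge4\Lambda$ for large $d$. The event
$\hR\ge R_0$ contributes at most $e^{-2\Lambda}$ to the expectation
in~\eqref{eq:up3}. Cover $[0,R_0)$ by finitely many intervals $[(j-1)\eta,j\eta)$,
and choose $\kappa$ so small that the bound of Lemma~\ref{lem:count} applies to
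$\hR$ at all their right endpoints. Since $J$ is increasing and subadditive,
$J((\hR-2\eta)_+)\ge J(j\eta)-J(3\eta)$ on the $j$th interval. This interval
therefore contributes at most
\[
\exp\{-NI(j\eta)+N\eta-(1-C\eps)J(j\eta)+J(3\eta)\}
\le\exp\{-(1-C\eps-C\eta^{2/3})\Lambda\}.
\]
Letting $\eps$ and then $\eta$ tend to zero proves the bound.

\textit{Step~5: case (c).} For $p\in\cI_i$, write
$u_p=Eu_p+(U^T\Sigma_iU)^{1/2}g_p$ with $g_p\sim N(0,I_m)$. Take a finite
$\eta$-net of the unit sphere of $\R^m$. For each point $\omega$ of the net,
consider the unit ball centred at $(1-\eta)T\omega$. Its standard normal measure is
at least
\[
q=c\exp[-\{(1-\eta)T+1\}^2/2].
\]
Since $N=d_*^{2/3}e^{T^2/2}$ and $\Lambda\le C(d_*T)^{2/3}$, we have
$n_iq/\Lambda\to\infty$. By~\eqref{eq:chernoff}, outside an event of probability at
most $e^{-2\Lambda}$, every one of these balls contains more than $\Lambda$ of the
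$g_p$ of each class.

Suppose that this is so. Given $v$ with $\sigma(v)=1$ and a class $i$, choose
$\omega$ within $\eta$ of the unit vector in the direction
$-y_i(U^T\Sigma_iU)^{1/2}v$. The observations of class $i$ in the corresponding
ball satisfy
\[
y_iv^Tu_p\le-(1-o(1))(1-\eta)^2T\sigma_i(v)+C<-(1-2\eta)T\sigma_i(v)
\]
for large $d$, uniformly in $v$. Hence a cut with at most $\Lambda$ exceptions has
$b_i\le-(1-2\eta)T\sigma_i(v)$ for both $i$. This gives
$\hR\ge(1-2\eta)\varrho T$. Now~\eqref{eq:up3} and $\Lambda\sim J(\varrho T)$ yield
$\cE\le\exp\{-(1-C\eps-C\eta)\Lambda\}$ for large $d$.
\end{proof}

\subsection{The lower bound on the misclassification rate}

\begin{proof}[Proof that $\cE\ge e^{-(1+o(1))\Lambda}$]
We construct the samples described before the theorem. Fix $\eta\in(0,1)$.

\textit{Step~1: the parameters.} In case (b), fix $R>0$ and let $(v,b_1,b_2)$ be an
optimal $R$-cut. In case (c), let $R=(1+\eta)\varrho T$ and take the
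cut~\eqref{eq:cutc}. Put $W=-\sum_in_i\log P(y_iv^Tu_{i1}\ge b_i)$. Then
$W=NI(R)+o(N)$ in case (b). In case (c) we have
$W\le N\exp\{-(1+\eta)T^2/2\}=o(\Lambda)$ for large $d$. We shall prove that
\begin{equation}
\log\cE\ge-W-(1+\eta)J(R)-o(\Lambda).
\label{eq:goal}
\end{equation}
This suffices, because $\eta$ is arbitrary, $R>0$ is arbitrary in case (b), and the
value $R=0$ is covered by Theorem~\ref{thm:lower}.

Put
\[
s_0=\delta(16d_*R)^{-1/3},\qquad \zeta=(2+\eta)Rs_0 .
\]
In both cases $J(R)\asymp\Lambda\ge c\,d_*^{2/3}$ and $N=o(d_*)$. Consequently,
\begin{equation}
\log N=O(\log\Lambda),\quad c\le R\le C\sqrt{\log\Lambda},\quad |b_i|\le CR,\quad
s_0\asymp\Lambda^{-1/2},\quad d_*\zeta\asymp\Lambda .
\label{eq:sizes}
\end{equation}
In particular, $\zeta\to0$ and $\zeta\ge c\Lambda^{-1/2}\ge cN^{-1/2}$.

Passing to a subsequence and relabelling, we may suppose that class 1 attains the
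minimum in~\eqref{eq:dstar}. Fix subsets $\cJ_i\subset\cI_i$ with
$|\cJ_1|=\lceil c_1/\zeta\rceil$ and $|\cJ_2|=\lceil\Lambda^{3/4}\rceil$. We write
$x^{(i)}$, $u^{(i)}$ and $\xi^{(i)}$ for the averages over $\cJ_i$. Since $\sigma$
is a norm and $\sigma(v)=1$, there is an $\omega\in\R^m$ with $v^T\omega=1$ and
$v'^T\omega\le\sigma(v')$ for all $v'$.

\textit{Step~2: the spiked coordinates.} Let $\mathcal A$ be the event that
\begin{align*}
\|u_p-(\eta R-b_2)\omega\|&\le1/\Lambda&&(p\in\cJ_1),\\
\|u_p+b_2\omega\|&\le1/\Lambda&&(p\in\cJ_2),\\
y_pv^Tu_p&\ge b_p&&(p\notin\cJ_1\cup\cJ_2).
\end{align*}
By~\eqref{eq:sizes}, each condition in the first two lines has probability at least
$\Lambda^{-C}$, and there are $O(\Lambda^{3/4})$ of them. Hence
$\log P(\mathcal A)\ge-W-o(\Lambda)$.

\textit{Step~3: the noise.} Put $z=P_*(x^{(1)}-x^{(2)})=\mu_*+\xi^{(1)}-\xi^{(2)}$.
Let $Q$ be the law under which
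\[
\xi_p=\xi_p^\circ-\beta\,1\{p\in\cJ_1\},\qquad
\beta=2\zeta\,\Sigma_{1*}\mu_*/\varsigma_1^2,
\]
where the $\xi_p^\circ$ have the original law. The Kullback--Leibler divergence of
$Q$ from the original law is
\begin{equation}
|\cJ_1|\frac{(2\zeta)^2}{2\varsigma_1^2}\sim\frac{2d_*\zeta}{\delta}
=\Bigl(1+\frac\eta2\Bigr)\frac{2J(R)}3 .
\label{eq:kl}
\end{equation}
We claim that, under $Q$,
\begin{equation}
\max_p\bigl|\xi_p^Tz+\zeta\,1\{p\in\cJ_1\}\bigr|=o_P(\zeta),\qquad
\|\xi^{(1)}\|+\|\xi^{(2)}\|=o_P(1).
\label{eq:noise}
\end{equation}

First, $\|\beta\|^2\le4\zeta^2\lambda_*/\varsigma_1^2=O(\zeta\Lambda\lambda_*)=o(\zeta)$.
Thus $E_Q\|\xi^{(i)}\|^2=O(\zeta)$. This proves the second claim and gives
$\|z-\mu_*\|^2=O_P(\zeta)$. Since $\beta^T\mu_*=2\zeta$, it follows that
\begin{equation}
\beta^Tz=2\zeta+o_P(\zeta).
\label{eq:betaz}
\end{equation}

Next write $z=\mu_*+z_{(p)}+\gamma_p\xi_p^\circ$, where $\gamma_p=y_i/|\cJ_i|$ for
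$p\in\cJ_i$ and $\gamma_p=0$ otherwise. Then $z_{(p)}$ is independent of
$\xi_p^\circ$. The variance of $\|\xi_p^\circ\|^2$ is $O(\lambda_*)=o(1/N)$, so
Chebyshev's inequality gives $\max_p|\,\|\xi_p^\circ\|^2-c_p|=o_P(1)$. Hence,
uniformly in $p$,
\[
\gamma_p\|\xi_p^\circ\|^2=\zeta\,1\{p\in\cJ_1\}+o_P(\zeta),\qquad
\|z_{(p)}\|^2=O_P(\zeta).
\]
The variable $\mu_*^T\xi_p^\circ$ is centred normal with variance $O(1/d_*)$. Given
$z_{(p)}$, the variable $z_{(p)}^T\xi_p^\circ$ is centred normal with variance at
most $\lambda_*\|z_{(p)}\|^2$. By a union bound,
\[
\max_p|(\mu_*+z_{(p)})^T\xi_p^\circ|^2
=O_P\{(d_*^{-1}+\lambda_*\zeta)\log N\}=o_P(\zeta^2).
\]
Here we used $d_*\zeta^2\ge c\sqrt\Lambda$ and $\lambda_*/\zeta=o(N^{-1/2})$.
Together with~\eqref{eq:betaz}, this proves~\eqref{eq:noise}.

We can therefore choose a non-random sequence $\eps_d\to0$ such that the event
$\mathcal B$, on which the left-hand sides in~\eqref{eq:noise} are at most
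$\eps_d\zeta$ and $\eps_d$, satisfies $Q(\mathcal B)\to1$. By~\eqref{eq:kl}
and~\eqref{eq:change},
\[
\log P(\mathcal B)\ge-(1+\eta/2)\,2J(R)/3-o(\Lambda).
\]

\textit{Step~4: the SVM is tilted on $\mathcal A\cap\mathcal B$.} Consider
$w=z+s_0Uv$. For every $p$,
\[
y_pw^Tx_p=z^T\mu_*/2+s_0y_pv^Tu_p+y_p\xi_p^Tz\ge z^T\mu_*/2+s_0b_p-o(\zeta).
\]
For $p\in\cJ_1$ this uses $s_0(\eta R-b_2)-\zeta=s_0b_1$, and for the other indices
it is immediate. Moreover,
\[
\|z\|^2=z^T(\mu_*+\xi^{(1)}-\xi^{(2)})=z^T\mu_*-\zeta+o(\zeta),
\]
and $s_0^2=o(\zeta)$. Thus the function in~\eqref{eq:primal} satisfies
\[
F(w)\ge z^T\mu_*-2Rs_0-\tfrac12\|z\|^2-o(\zeta)
=\tfrac12\|z\|^2+\eta Rs_0-o(\zeta).
\]
On the other hand, bounding each minimum by the average over $\cJ_i$ gives
\begin{align*}
F(\hw)&\le\hw^T(x^{(1)}-x^{(2)})-\tfrac12\|\hw\|^2\\
&\le\tfrac12\|z\|^2+\hv^T(u^{(1)}-u^{(2)})\le\tfrac12\|z\|^2+\{\eta R+o(1)\}s .
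\end{align*}
Since $F(\hw)\ge F(w)$, we conclude that $s\ge(1-o(1))s_0$.

\textit{Step~5: the new observation.} On $\mathcal A\cap\mathcal B$, choose $i$
with $\sigma_i(\hv)=s$. For $x_0\in\pi_i$, the variable $y_if(x_0)$ is normal under
$P_0$, with standard deviation at least $(1-o(1))s$. By the second form
of~\eqref{eq:f}, its mean is at most
\[
y_i\hw^T(\mu_i-x^{(3-i)})-\tfrac12\|\hw\|^2
\le\tfrac12\|\mu_*-y_i\xi^{(3-i)}\|^2+CRs\le\delta/2+o(1)+CRs .
\]
Since $R=o(\sqrt\Lambda)$, Step~4 gives
\[
e(i)\ge\Phi\Bigl(-(1+o(1))\frac{\delta}{2s_0}-CR\Bigr)=\exp\{-J(R)/3-o(\Lambda)\}.
\]
The events $\mathcal A$ and $\mathcal B$ are independent. Multiplying their
probabilities by this bound gives~\eqref{eq:goal}, and the proof of
Theorem~\ref{thm:main} is complete.
\end{proof}

\section{Examples with explicit exponents}
\label{sec:example}

The following setting extends the example in Section~7 of \citet{nakayama2026},
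where $n_1=n_2=1$, $m=1$ and $a=0$.

\begin{enumerate}[label=(E),leftmargin=*]
\item The conditions (S) and (G) hold with $\delta>0$ and $\Sigma_1=\Sigma_2$, and
$\Sigma_{1*}$ is a multiple of $P_*$. Moreover, $n_1=n_2\to\infty$ and $N/d\to0$.
\end{enumerate}

\begin{corollary}
\label{cor:example}
Assume \textup{(E)} and put $\chi=(a^TC_1^{-1}a)^{1/2}$. Then
\begin{equation}
-\log\cE\sim\inf_{R\ge0}\bigl\{-N\log\Phi(R+\chi/2)+3(d^2R^2/2)^{1/3}\bigr\}.
\label{eq:example}
\end{equation}
If $N/d^{2/3}\to\infty$, then $-\log\cE\sim3\{d^2\log(N/d^{2/3})\}^{1/3}$. If
$a=0$, then $\cE=2^{-N(1+o(1))}$ holds if and only if
\[
\limsup\frac{N}{d^{2/3}}\le\inf_{R>0}\frac{3(R^2/2)^{1/3}}{\log\{2\Phi(R)\}} .
\]
\end{corollary}

\begin{proof}
We have $d_*=d-m$, $\sigma_1=\sigma_2$ and $\varrho=1$. For an $R$-cut, the
concavity of $\log\Phi$ gives
\[
\tfrac12\sum_i\log\Phi(v^Ta/2-b_i)\le\log\Phi(v^Ta/2+R),
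\]
with equality at $b_1=b_2=-R$. The maximum of $v^Ta$ over $\sigma(v)=1$ is $\chi$.
Hence $I(R)=-\log\Phi(R+\chi/2)$, and Theorem~\ref{thm:main} gives the first two
claims.

For the last claim, take a subsequence along which $d^{2/3}/N\to r\in[0,\infty]$.
The limit of $\Lambda/N$ equals $\log2$ exactly when
$3r(R^2/2)^{1/3}\ge\log\{2\Phi(R)\}$ for all $R>0$.
\end{proof}

Numerically, the critical constant is about $4.5$.

\subsection{Interpretation}

\begin{enumerate}[label=(\roman*)]
\item A single spike which carries no information raises the error from at most
$e^{-cd}$ (Remark~\ref{rem:nospike}) to the rate in~\eqref{eq:example}. For $a=0$
the exponent involves neither $\delta$ nor the number and the sizes of the spikes.

\item Since $J$ has infinite slope at $0$, the optimal overlap
in~\eqref{eq:example} jumps from $0$ to a positive value at the critical constant.
Below the constant, the exponent is realized by samples whose spiked coordinates
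are separable. Above it, the exponent is realized by samples which contain, up to
logarithmic factors, $d^{1/3}$ mild outliers.

\item For $N=o(d^{2/3})$ we have $\cE=\Phi(\chi/2)^{N(1+o(1))}$, and the base is the
Bayes accuracy of the spiked coordinates alone. Thus moving the means further apart
in a spiked direction increases $\cE$ exponentially. It makes it more likely that
these unreliable coordinates separate the training data.

\item In Theorem~\ref{thm:first}, suppose that $\tilde u_1$ and $\tilde u_2$ have
the same law. The two probabilities of a $0$-cut are then $q$ and $1-q$, with $q$
arbitrary in $(0,1)$. Hence $I(0)=-\nu_1\log\nu_1-\nu_2\log\nu_2$, whatever this
law is. For $\nu_1=\nu_2$ it is the exponent $\log2$ in the formula of
\citet{cover1965} for the probability that randomly labelled points are separable.
\end{enumerate}

\begin{remark}
The last sentence of Theorem~9.4 of \citet{nakayama2026} asserts that the SVM
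remains inconsistent when $n_i\to\infty$. It is deduced there from the result for
fixed $N$. Corollary~\ref{cor:example} shows that the assertion does not hold in
general, since $\cE\to0$ under (E). This does not affect~\eqref{eq:incons}.
\end{remark}

\section{Comparison with the maximal data piling classifier}
\label{sec:mdp}

If the constraints $\alpha_p\ge0$ are dropped from~\eqref{eq:hull}, then $\hw$
becomes the shortest vector between the affine hulls of the two samples. This is
the maximal data piling direction of \citet{ahn2010}. We use it with the same
formula for $f$, and write $\cE_{\mathrm{MDP}}$ for its expected misclassification
rate. It coincides with the SVM whenever all observations are support vectors,
which is common in high dimensions \citep{hsu2021}. Its exponent is nevertheless of
larger order.

\begin{proposition}
\label{prop:mdp}
Assume \textup{(S)} and \textup{(B1)} to \textup{(B3)}. Then
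$N^{-1}\log\cE_{\mathrm{MDP}}\to-\infty$.
\end{proposition}

\begin{proof}
For this direction, \eqref{eq:f} and~\eqref{eq:sum} hold, and~\eqref{eq:kkt} holds
with equality for every $p$. The proof of Lemma~\ref{lem:det} did not use
$\alpha\ge0$, so that lemma remains valid. Fix $A>0$ and take $L$ from
Lemma~\ref{lem:good}. By the equalities in~\eqref{eq:kkt} and by~\eqref{eq:resid},
on $\cG$ we have
\begin{equation}
S(\hv)\le C(s+\eps),\qquad\text{where }
S(v)=\sum_i\sum_{p\in\cI_i}\{v^T(u_p-\bar u_i)\}^2 .
\label{eq:mdp}
\end{equation}

Suppose that $\max_i\|\bar u_i\|\le L$ and that $S(v)<\eta^2N$ for some $v$ with
$\sigma(v)=1$. Take $i$ with $\sigma_i(v)=1$. Then at least half of class $i$ lies
in a slab $\{u:|v^Tu-b|\le C\eta\}$ with $|b|\le C$. These pairs $(v,b)$ form a
compact set, and $P(v^T\tilde u_i=b)=0$ for each of them. Let $q>0$. By the covering
argument of Lemma~\ref{lem:count}, for small $\eta$ every such slab is contained in
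one of finitely many closed sets $F$ with $P(\tilde u_i\in F)<q$. The event in
question therefore has probability at most $C_q\sum_i2^{n_i}q^{n_i/2}$, where $C_q$
does not depend on $d$. This is below $e^{-AN}$ for small $q$ and large $d$.

Outside this event, \eqref{eq:mdp} gives $\eta^2Ns^2\le C(s+\eps)$ on $\cG$. Hence
$s^2\le C\eps/(\eta^2N)$ for large $d$. By~\eqref{eq:test} and (B2),
\[
e(i)\le2\exp(-c\eta^2N/\eps)+2\exp(-c\eps^2/\lambda_*).
\]
For small $\eps$ we obtain $\cE_{\mathrm{MDP}}\le Ce^{-AN}$, and $A$ was arbitrary.
\end{proof}

\section{Concluding remarks}
\label{sec:conclude}

We have replaced the inconsistency of the SVM under a spiked model by an exact
error exponent, and followed this exponent as the sample size grows through the
HDLSS range. Table~\ref{tab} collects the results for the basic example.

\begin{table}[ht]
\centering
\caption{The SVM for balanced normal populations with a common covariance matrix,
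isotropic noise and spikes orthogonal to the mean difference.}
\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Sample size & $-\log\cE$ & Source\\
\midrule
$N$ fixed & bounded & \citet{nakayama2026}\\
$1\ll N\ll d^{2/3}$ & $\sim N\log2$ & Theorem~\ref{thm:first}\\
$N\asymp d^{2/3}$ & \eqref{eq:example}, transition near $4.5\,d^{2/3}$
 & Theorem~\ref{thm:main}(b)\\
$d^{2/3}\ll N\ll d$ & $\sim3\{d^2\log(N/d^{2/3})\}^{1/3}$
 & Theorem~\ref{thm:main}(c)\\
\bottomrule
\end{tabular}
\end{table}

Several questions are not settled here.

\begin{enumerate}[label=(\roman*)]
\item Our results give the leading term of $\log\cE$. The lower-order terms, which
matter for small $N$, are unknown.
\item For $\delta=0$ we have only the lower bound of Theorem~\ref{thm:lower}. It
need not be sharp there, since $\cE\ge1$ when the two populations coincide.
\item When $N$ is of order $d_*^{2/3}$ or larger, we assumed normal populations
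with a common spiked subspace. The proof uses the exact normal tails, and we expect
the exponent in this range to depend on the distribution.
\item The exact exponents of the maximal data piling classifier and of the
spike-corrected SVM of \citet{nakayama2026} remain open.
\end{enumerate}

\appendix
\section{Mathematical tools}
\label{app}

\subsection{Concentration inequalities}

Let $z$ have independent components as in (B2). Every linear form $b^Tz$ is
sub-Gaussian with parameter $C\|b\|$, that is,
$E\exp\{(b^Tz)^2/(C\|b\|)^2\}\le2$. The Hanson--Wright inequality
\citep{rudelson2013} gives, for every matrix $B$ and $t>0$,
\begin{equation}
P\bigl(\bigl|\|Bz\|^2-\|B\|_F^2\bigr|>t\bigr)
\le2\exp\Bigl\{-c\min\Bigl(\frac{t^2}{\|B\|^2\|B\|_F^2},\frac t{\|B\|^2}\Bigr)\Bigr\}.
\label{eq:hw}
\end{equation}
Here $\|B\|_F$ is the Frobenius norm, and $c$ and $C$ depend only on $M$.

The unit sphere of $\R^N$ has a subset $\mathcal N$ of at most $9^N$ points such
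that every symmetric matrix $H$ satisfies
\begin{equation}
\|H\|\le2\max_{\beta\in\mathcal N}|\beta^TH\beta|.
\label{eq:net}
\end{equation}
A binomial variable $X$ satisfies the Chernoff bound
\begin{equation}
P(X\le EX/2)\le e^{-EX/8}.
\label{eq:chernoff}
\end{equation}
See \citet{vershynin2018} for these facts.

\subsection{Change of measure}

Let $P$ and $Q$ be probability measures and let $Q(\mathcal B)>0$. The data
processing inequality for the indicator of $\mathcal B$ gives
$\mathrm{KL}(Q\|P)\ge-Q(\mathcal B)\log P(\mathcal B)-\log2$. Equivalently,
\begin{equation}
\log P(\mathcal B)\ge-\frac{\mathrm{KL}(Q\|P)+\log2}{Q(\mathcal B)} .
\label{eq:change}
\end{equation}
Making a rare event typical in this way is the standard method for lower bounds in
the theory of large deviations \citep{dembo1998}.

\end{document}
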